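\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\erm}{\varepsilon^{\mathrm{ERM}}}
\newcommand{\edom}{\varepsilon^{\mathrm{ERM}}_{\mathrm{dom}}}
\newcommand{\eexp}{\varepsilon^{\mathrm{ERM}}_{\mathrm{exp}}}
\newcommand{\RE}{\mathrm{RE}}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}

\title{On the ERM Learning Surface in Meta-Learning:\\ A Proof by Double Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A meta-learner sees $m$ examples from each of $n$ tasks and selects a hypothesis class for future tasks. Alon, Hanneke, Moran and Shalit described the worst-case error of Empirical Risk Minimization (ERM) in this setting, for finite families of VC classes. The number of tasks has to grow inversely with the target error $\eps$, whereas the number of examples needed per task, as $n\to\infty$, is exactly the $\eps$ dual Helly number, which may stay bounded even at $\eps=0$.

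We give a short and elementary proof of their theorem. Its main step computes the probability of one event in two ways, and the only result it takes from learning theory is the Sauer--Shelah lemma. The uniform convergence theorem, the $\eps$-net theorem and the Chernoff bounds of the original analysis are not needed. The same step yields both the exact limiting error and the general $O(1/n+\log m/m)$ upper bound, which previously had separate proofs.
\end{abstract}

\section{Introduction}
A supervised learner uses examples from one distribution to choose a classifier for that distribution. Often the data come instead from many related sources, each of which contributes very little. A spam filter, for instance, may have millions of users who each label a handful of messages. These labels cannot determine a good filter for any one user, but together they may reveal a small class of filters that has a good member for nearly everyone. \citet{baxter} formalized this goal: tasks, also called domains, are drawn independently from a meta-distribution, and the learner selects a hypothesis class $\cH$ from a family $\HH$.

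\subsection{Learning surface}
The most direct strategy is to select any class that fits each of the training domains. Such a learner is a meta-ERM. Its worst-case error depends on the number $n$ of domains and the number $m$ of examples per domain, and \citet{ahms} call this function the learning surface. Their main theorem describes the two limits of the surface for non-trivial finite families of VC classes. As $m\to\infty$, the error is of order $1/n$. As $n\to\infty$, the error is at most $\eps$ precisely when $m$ reaches a combinatorial threshold, the $\eps$ dual Helly number. This paper gives a simpler proof of that theorem.

\subsection{From samples to domains}
The difficult direction is that the threshold suffices. The Helly number controls the error of a class on finite samples, and one has to pass from there to its error on domains. The original proof does so by applying uniform convergence inside a three-stage sampling process, and tracks how many domains retain a large error at each stage. This involves three failure events, five auxiliary parameters, Markov's inequality and two Chernoff bounds.

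Our proof starts from the observation that if a class has error $L$ on a domain, then \emph{every} hypothesis in it has error at least $L$. Take a hypothesis with error at most $\eps$ on a long sample, and append $k$ fresh examples. It errs on all $k$ of them with probability at least $L^k$. On the other hand, the fresh examples look like a random $k$-subset of the whole sample, and such a subset falls inside a given set of mistakes of density about $\eps$ with probability about $\eps^k$. A VC class has only polynomially many sets of mistakes, and a polynomial factor disappears when we take $k$-th roots. Hence $L$ is at most about $\eps$.

The precise inequality (Lemma~\ref{lem:count}) can be averaged over domains, so there is no need to count domains of large error. One choice of its parameters gives the exact threshold, and another gives the general upper bound on the surface.

\section{Problem setup}
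\subsection{Meta-learning and the PAC model}\label{sec:model}
We use the model of \citet{ahms}. An example is a pair $(x,y)\in\cX\times\{0,1\}$, a domain $D$ is a distribution over examples, and a meta-distribution $Q$ is a distribution over domains. A sample $S$ is a finite sequence of examples, possibly with repetitions, and a subsample is obtained by keeping some of its positions. As usual, all events and functions that occur are assumed measurable.

For $h\colon\cX\to\{0,1\}$, let $L_D(h)=\Pr_{(x,y)\sim D}(h(x)\neq y)$, and let $L_S(h)$ be the fraction of positions of $S$ at which $h$ errs. For a nonempty class $\cH$ of such hypotheses, put
\[
L_S(\cH)=\min_{h\in\cH}L_S(h),\qquad L_D(\cH)=\inf_{h\in\cH}L_D(h),\qquad L_Q(\cH)=\E_{D\sim Q}L_D(\cH).
\]
The class $\cH$ realizes $S$, $D$ or $Q$ when the corresponding error is zero, and a family $\HH$ of classes realizes it when one of its members does. The meta-distributions realized by $\HH$ form the set $\RE(\HH)$.

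A training set $S=(S_1,\dots,S_n)\sim Q^{(n,m)}$, with $n,m\ge1$, is generated by drawing $D_i\sim Q$ and then $S_i\sim D_i^m$, independently for each $i$. Thus $Q^{(1,T)}$ is the law of $T$ examples from one random domain. A class is consistent with the training set if it realizes every $S_i$, and $\HH[S]$ denotes the set of consistent classes in $\HH$. A proper algorithm outputs a member of $\HH$, and a meta-ERM outputs a member of $\HH[S]$.

If $\cH$ realizes $Q$, then it almost surely realizes $S\sim Q^{(1,T)}$. Indeed, almost every $D$ has $L_D(\cH)=0$, and $\Pr_{S\sim D^T}(L_S(\cH)>0)\le T\,L_D(h)$ for every $h\in\cH$. In particular, $\HH[S]$ is almost surely nonempty when $Q\in\RE(\HH)$.

\begin{definition}[Finite VC family]
A \underline{finite VC family} is a nonempty finite set $\HH$ of classes, each of VC dimension at most some integer $d\ge1$. The classes themselves may be infinite.
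\end{definition}

Let $\Pi(N)$ be the largest number of labelings that a single class of $\HH$ induces on a sequence of $N$ points. The Sauer--Shelah lemma \citep{sauer,shelah}, in the form given by \citet{behw89}, states that
\begin{equation}\label{eq:sauer}
\Pi(N)\le (eN/d)^d\qquad\text{for all }N\ge d.
\end{equation}

\subsection{Learning surface}
\begin{definition}[ERM learning surface and its projections]
The \underline{ERM learning surface} of $\HH$ is
\[
\erm(n,m)=\sup_{Q\in\RE(\HH)}\ \E_{S\sim Q^{(n,m)}}\ \max_{\cH\in\HH[S]}L_Q(\cH).
\]
Its \underline{projections} are $\edom(n)=\lim_{m\to\infty}\erm(n,m)$ and $\eexp(m)=\lim_{n\to\infty}\erm(n,m)$.
\end{definition}
Both limits exist, because more data can only shrink $\HH[S]$.

\subsection{Main results}
Theorems~\ref{thm:upper}--\ref{thm:exact} are due to \citet{ahms} and are numbered as in their paper. The first bounds the whole surface.

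\begin{theorem}[Upper bound on the surface]\label{thm:upper}
For every finite VC family $\HH$, every $n\ge1$ and every $m\ge d$,
\[
\erm(n,m)\le\frac{\ln|\HH|}{n}+\frac{e\,\lceil d\ln(2em/d)\rceil}{m}.
\]
\end{theorem}
\begin{proof}[Proof idea]
Run the count from the introduction with $\eps=0$ and $k$ of order $d\log m$. It shows that the error of a class is at most $ek/m$ plus the probability that one training domain rules the class out. For consistent classes this probability is of order $1/n$.
\end{proof}
Appendix~\ref{app:upper} contains the proof. The original bound has a further term of order $\log|\HH|/m$, which does not arise here. The main theorem requires two more definitions.

\begin{definition}[Non-trivial family]\label{def:nontrivial}
A family $\HH$ is \underline{non-trivial} if it has both of the following properties.
\begin{itemize}
\item Weak non-separability: some single example is realized by two different classes of $\HH$.
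\item No pairwise domination: for all distinct $\cH,\cH'\in\HH$, some $Q$ has $L_Q(\cH')=0<L_Q(\cH)$.
\end{itemize}
\end{definition}

\begin{definition}[$\eps$ dual Helly number]\label{def:helly}
For $\eps\ge0$, the \underline{$\eps$ dual Helly number} $m_\HH(\eps)$ is the least integer $m\ge0$ with the following property: whenever $\HH$ realizes a sample $S$ and $\cH\in\HH$ has $L_S(\cH)>\eps$, some subsample of $S$ of length at most $m$ is not realized by $\cH$. If there is no such integer, then $m_\HH(\eps)=\infty$.
\end{definition}

\begin{theorem}[Projections of the surface]\label{thm:main}
Let $\HH$ be a non-trivial finite VC family.
\begin{enumerate}
\item Domains: there is $c>0$, depending only on $\HH$, such that $\edom(n)\ge c/n$ for all $n$.
\item Examples per domain: for all $m\ge1$ and $\eps\ge0$,
\[
\eexp(m)\le\eps\iff m\ge m_\HH(\eps).
\]
Moreover, the following dichotomy holds.
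\begin{itemize}
\item If $m_\HH(0)=\infty$, then $\eexp(m)\ge\frac1{m+1}$ for infinitely many $m$.
\item If $m_\HH(0)<\infty$, then $\eexp(m)=0$ for every $m\ge m_\HH(0)$.
\end{itemize}
\end{enumerate}
\end{theorem}
Sections~\ref{sec:domains} and~\ref{sec:examples} treat the two parts. Our statement spells out two conventions of the original. First, its bound $\Omega_\HH(1/m)$ refers to infinitely many $m$, as in Lemma~4.1 of \citet{ahms}. Second, the ``sets'' in the definition of $m_\HH(\eps)$ may repeat examples, as the i.i.d.\ samples in the original proof do. Appendix~\ref{app:conventions} shows that the theorem is false if either convention is dropped.

\section{Related work}
The closest work is that of \citet{ahms}, and we know of no other proof of their main theorem. Besides the definitions and statements, we take from them the three lower-bound constructions: a rare hard task mixed into an easy one, the uniform distribution on a sample whose short subsamples are all realizable, and a minimal non-realizable sample. We shorten the analysis of the first by dispensing with a game value and a case distinction. The main simplification, however, is in the upper bounds. Their results on infinite families are separate from the main theorem and are not treated here.

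The dual Helly number was studied in proper learning by \citet{bhmz}, and under the name coVC dimension by \citet{klmy}. \citet{abbssu} brought it to meta-learning and gave a sufficient condition for learning with boundedly many examples per task. Two ideas that we use come from their paper: judging a class by the probability that it fails to realize a short sample, and bounding this probability through the $\binom Tm$ short subsamples of an imagined long sample. \citet{ahms} use the second idea as well.

Lemma~\ref{lem:count} is a variant of the double sampling method of \citet{vc}, which also underlies the $\eps$-net theorem of \citet{hw}. Two samples of unequal length were used by \citet{devroye}, \citet{kpw} and \citet{sab}. In those arguments the second sample is long, and an estimate for the binomial distribution shows that it contains a typical number of mistakes. Here the second sample is short and is required to consist entirely of mistakes, so the probability is just a product. A related device, testing whether a small set of trials are all successes, appears in the proofs of Chernoff bounds by \citet{sss} and \citet{ik}. Lemma~\ref{lem:occam} is the familiar bound for finite classes \citep{behw87}, stated in expectation.

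\section{Analysis}
\subsection{Number of domains}\label{sec:domains}
Each training domain either rules a class out or does not. For fixed $Q$ and $m$, define the refutation probability of $\cH$ by
\[
r(\cH)=\Pr_{S\sim Q^{(1,m)}}\bigl(L_S(\cH)>0\bigr).
\]
The class is then consistent with the training set with probability $(1-r(\cH))^n$. The number of domains enters our upper bounds only through the following consequence, proved in Appendix~\ref{app:upper}.

\begin{lemma}[Consistent classes are rarely refuted]\label{lem:occam}
If $\HH$ is finite and $Q\in\RE(\HH)$, then
\[
\E_{S\sim Q^{(n,m)}}\ \max_{\cH\in\HH[S]}r(\cH)\le\frac{\ln|\HH|}{n}.
\]
\end{lemma}

In the other direction, no proper algorithm improves on the rate $1/n$.

\begin{theorem}[Lower bound in $n$]\label{thm:domains}
For every non-trivial finite family $\HH$ there is $c>0$ such that, for every proper, possibly randomized, algorithm $\mathcal A$ and all $n,m\ge1$,
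\[
\sup_{Q\in\RE(\HH)}\ \E_{S\sim Q^{(n,m)}}L_Q(\mathcal A(S))\ge\frac cn.
\]
\end{theorem}
\begin{proof}[Proof idea]
Feed the algorithm only copies of an example that two classes realize, and note its most likely output. Then mix in, with weight $1/(2n)$, tasks on which this output fails.
\end{proof}
Appendix~\ref{app:domains} contains the proof. Taking $\mathcal A$ to be a meta-ERM gives $\erm(n,m)\ge c/n$ for every $m$, which proves part~1 of Theorem~\ref{thm:main}.

\subsection{Number of examples per domain}\label{sec:examples}
The next lemma makes the passage from samples to domains.

\begin{lemma}[Double counting]\label{lem:count}
For every $\cH\in\HH$, every meta-distribution $Q$, every $\eps\ge0$ and all integers $T,k\ge1$,
\[
L_Q(\cH)\le\Pi(T+k)^{1/k}\Bigl(\eps+\frac kT\Bigr)+\Pr_{S\sim Q^{(1,T)}}\bigl(L_S(\cH)>\eps\bigr).
\]
\end{lemma}
\begin{proof}[Proof idea]
Mark $k$ random positions in a sample of length $T+k$, and ask whether some hypothesis with few mistakes errs at all the marked positions. Fixing the marks bounds the probability from below, and fixing the sample bounds it from above.
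\end{proof}
Appendix~\ref{app:upper} contains the proof. To apply the lemma, we express the Helly number in terms of errors.

\begin{definition}[Optimal error function]
A class $\cH$ is \underline{$m$-consistent} with a sample $S$ if it realizes every subsample of $S$ of length at most $m$. The \underline{optimal error function} of $\HH$ is
\[
\eps_\HH(m)=\sup\bigl\{L_S(\cH)\;:\;\HH\text{ realizes }S,\text{ and }\cH\in\HH\text{ is $m$-consistent with }S\bigr\}.
\]
\end{definition}
The property in Definition~\ref{def:helly} says exactly that no term of this supremum exceeds $\eps$, and it persists when $m$ grows. Hence
\begin{equation}\label{eq:inverse}
\eps_\HH(m)\le\eps\iff m\ge m_\HH(\eps).
\end{equation}
In particular $\eps_\HH(m)=\inf\{\eps\in[0,1]:m_\HH(\eps)\le m\}$, which is how \citet{ahms} define this function.

\begin{theorem}[Exact limit for fixed $m$]\label{thm:exact}
Every finite VC family $\HH$ satisfies $\eexp(m)=\eps_\HH(m)$ for all $m\ge1$.
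\end{theorem}
\begin{proof}[Proof idea]
A class that is $m$-consistent with a sample is never refuted by $m$ draws from that sample, which gives the lower bound. For the upper bound, apply Lemma~\ref{lem:count} with $\eps=\eps_\HH(m)$ and $T=k^2$. The last term is at most $\binom Tm r(\cH)$, which Lemma~\ref{lem:occam} controls, and the first term tends to $\eps$ as $k\to\infty$.
\end{proof}

\begin{lemma}[Infinite dual Helly number]\label{lem:gap}
If $m_\HH(0)=\infty$, then $\eps_\HH(m)\ge\frac1{m+1}$ for infinitely many $m$.
\end{lemma}
Appendix~\ref{app:examples} contains both proofs. Theorem~\ref{thm:exact} and~\eqref{eq:inverse} give the equivalence in part~2 of Theorem~\ref{thm:main}. Its case $\eps=0$ is the second branch of the dichotomy, and Theorem~\ref{thm:exact} with Lemma~\ref{lem:gap} gives the first. This proves Theorem~\ref{thm:main}.

\section{Future work}
Inequality~\eqref{eq:finite} below bounds how fast $\erm(n,m)$ approaches its limit for fixed $m$. We have not optimized it, and it would be interesting to know the true rate. Also, Lemma~\ref{lem:count} concerns one class at a time and uses neither the finiteness of $\HH$ nor the realizability of $Q$. It may therefore help with the infinite families and the agnostic setting that \citet{ahms} propose for further study.

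\appendix
\section{Appendix}

\subsection{General upper bound}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:occam}]
Let $R$ denote the maximum. By Jensen's inequality, and since a maximum of positive terms is at most their sum,
\[
e^{n\E R}\le\E e^{nR}\le\sum_{\cH\in\HH}e^{nr(\cH)}\bigl(1-r(\cH)\bigr)^n\le|\HH|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
It suffices to prove the inequality for a single domain $D$ and then average over $D\sim Q$. Write $L=L_D(\cH)$ and $q=\Pr_{S\sim D^T}(L_S(\cH)\le\eps)$. Draw $Z\sim D^{T+k}$ and, independently, a uniformly random set $B$ of $k$ positions. Let $A$ be the event that some $h\in\cH$ makes at most $\eps T+k$ mistakes on $Z$ and errs at every position of $B$.

\emph{Fix $B$.} With probability $q$, some $h\in\cH$ makes at most $\eps T$ mistakes on the $T$ examples outside $B$. Fix those examples and such an $h$. The examples in $B$ are independent of them, so $h$ errs on all of $B$ with probability $L_D(h)^k\ge L^k$. Therefore
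\[
\Pr(A)\ge qL^k\ge(qL)^k.
\]

\emph{Fix $Z$.} The hypotheses of $\cH$ have at most $\Pi(T+k)$ distinct sets of mistakes on $Z$. A given set of $s\le\eps T+k$ positions contains $B$ with probability $\binom sk/\binom{T+k}k\le\bigl(\frac s{T+k}\bigr)^k$. Therefore
\[
\Pr(A)\le\Pi(T+k)\Bigl(\eps+\frac kT\Bigr)^k.
\]

Taking $k$-th roots gives $qL\le\Pi(T+k)^{1/k}(\eps+k/T)$. Adding $(1-q)L\le1-q$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $k=\lceil d\ln(2em/d)\rceil$. If $k>m$, the claimed bound exceeds $1$. Otherwise~\eqref{eq:sauer} gives $\Pi(m+k)\le(2em/d)^d\le e^k$, so Lemma~\ref{lem:count} with $T=m$ and $\eps=0$ gives
\[
L_Q(\cH)\le\frac{ek}m+r(\cH)\qquad\text{for all }\cH\in\HH.
\]
Maximize over $\cH\in\HH[S]$, take expectations and apply Lemma~\ref{lem:occam}.
\end{proof}

\subsection{Number of domains}\label{app:domains}

\begin{proof}[Proof of Theorem~\ref{thm:domains}]
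Let $z$ be an example realized by two different classes, and let $Q_z$ be the meta-distribution under which every example equals $z$. For each $\cH\in\HH$, choose a class $\cH'\ne\cH$ in $\HH$ that realizes $z$, and then a meta-distribution $Q_\cH$ with $L_{Q_\cH}(\cH')=0<L_{Q_\cH}(\cH)$. Put $c_0=\min_{\cH\in\HH}L_{Q_\cH}(\cH)>0$.

Given $\mathcal A$, $n$ and $m$, let $\cH$ be a most likely output of $\mathcal A$ on the training set whose examples all equal $z$, and let
\[
Q=\Bigl(1-\frac1{2n}\Bigr)Q_z+\frac1{2n}Q_\cH.
\]
Then $\cH'$ realizes $Q$, while $L_Q(\cH)\ge c_0/(2n)$. With probability at least $(1-\frac1{2n})^n\ge\frac12$, all training examples equal $z$, and in that case $\mathcal A$ outputs $\cH$ with probability at least $1/|\HH|$. Its expected error is therefore at least $c_0/(4|\HH|n)$.
\end{proof}

\subsection{Number of examples per domain}\label{app:examples}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
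\emph{Lower bound.} Suppose that $\HH$ realizes a sample $S$ and that $\cH\in\HH$ is $m$-consistent with $S$. Let $Q$ always return the domain that picks a uniformly random position of $S$. Then $Q\in\RE(\HH)$, the class $\cH$ is consistent with every training set drawn from $Q^{(n,m)}$, and $L_Q(\cH)=L_S(\cH)$. Taking the supremum over $S$ and $\cH$ gives $\erm(n,m)\ge\eps_\HH(m)$ for every $n$.

\emph{Upper bound.} Let $Q\in\RE(\HH)$ and $\cH\in\HH$, take an integer $k\ge m$, and put $T=k^2$. A sample $S\sim Q^{(1,T)}$ is almost surely realized by $\HH$ (Section~\ref{sec:model}). If such a sample has $L_S(\cH)>\eps_\HH(m)$, then $\cH$ is not $m$-consistent with it, so $\cH$ fails to realize one of its $\binom Tm$ subsamples of length exactly $m$. Each of these has law $Q^{(1,m)}$, and hence
\[
\Pr_{S\sim Q^{(1,T)}}\bigl(L_S(\cH)>\eps_\HH(m)\bigr)\le\binom Tm r(\cH).
\]
Insert this into Lemma~\ref{lem:count} with $\eps=\eps_\HH(m)$, maximize over the consistent classes, take expectations and apply Lemma~\ref{lem:occam}. The resulting bound does not depend on $Q$, so
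\begin{equation}\label{eq:finite}
\erm(n,m)\le\Pi(k^2+k)^{1/k}\Bigl(\eps_\HH(m)+\frac1k\Bigr)+\binom{k^2}m\frac{\ln|\HH|}n.
\end{equation}
Let $n\to\infty$ and then $k\to\infty$. Since $\Pi(k^2+k)^{1/k}\to1$ by~\eqref{eq:sauer}, we obtain $\eexp(m)\le\eps_\HH(m)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Fix $\ell\ge1$. As $m_\HH(0)>\ell$, there are a sample $S$ realized by $\HH$ and a class $\cH\in\HH$ that is $\ell$-consistent with $S$ but does not realize it. Let $S'$ be a shortest subsample that $\cH$ does not realize, and write its length as $m+1$. Then $m\ge\ell$, the family $\HH$ realizes $S'$, and $\cH$ is $m$-consistent with $S'$. Hence $\eps_\HH(m)\ge L_{S'}(\cH)\ge\frac1{m+1}$.
\end{proof}

\subsection{The two conventions}\label{app:conventions}
The following examples concern only the wording of Theorem~\ref{thm:main} and play no part in its proof. In both, $\HH=\{\cH_0,\cH_1\}$, where $\cH_0$ contains only the zero function. Both families are non-trivial: the two classes realize each example $(x,0)$, only $\cH_1$ realizes $(x,1)$, and only $\cH_0$ realizes all samples labeled $0$ throughout. A class with one hypothesis realizes every sample with which it is $1$-consistent. So the only positive terms in $\eps_\HH(m)$ come from $\cH_1$ and zero-labeled samples.

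\paragraph{Repetitions must be allowed.}
Let $\cX=\{a,b_1,b_2,b_3\}$, and let $\cH_1$ consist of the indicators of $\{a,b_1\}$, $\{a,b_2\}$, $\{a,b_3\}$ and $\{b_1,b_2,b_3\}$. On zero-labeled samples of $1$, $2$, $3$ and $4$ distinct points, the best hypothesis of $\cH_1$ makes at most $0$, $1$, $1$ and $2$ mistakes respectively. Forbidding repetitions in Definition~\ref{def:helly} would thus give $m_\HH(1/2)\le1$. But $\cH_1$ is $1$-consistent with the zero-labeled sample $(a,a,b_1,b_2,b_3)$ and has error $3/5$ on it, so $\eexp(1)\ge3/5>1/2$.

\paragraph{The rate $1/m$ need not hold for all large $m$.}
Let $\cX$ be a disjoint union of blocks $X_i$ of size $i!$, for $i\ge3$. For $x\in X_i$, let $h_x$ equal $0$ on $X_i\setminus\{x\}$ and $1$ elsewhere, and put $\cH_1=\{h_x:x\in\cX\}$. A shattered set lies within one block, and no three points of a block receive the labels $(1,1,0)$, so the VC dimension is at most $2$. Each zero-labeled block is a minimal sample not realized by $\cH_1$, so $m_\HH(0)=\infty$.

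Now let $m=j!$ with $j\ge3$, and suppose that $\cH_1$ is $m$-consistent with a zero-labeled sample $S$ but does not realize it. Then $S$ lies within one block $X_i$ and contains all of its points, which forces $i!>m$. Taking $x$ to be the rarest point of $S$ gives $L_S(\cH_1)\le L_S(h_x)\le1/i!\le1/(j+1)!$. By Theorem~\ref{thm:exact}, $m\cdot\eexp(m)\le1/(j+1)$, which tends to $0$ as $j\to\infty$.

\end{document}
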